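# Staggered Patterns of Effects and the Limits of Hidden Bias in Differences-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies are often adopted by different groups on different dates. An effect that appears in each group on its own date has long been thought hard to attribute to hidden bias. We determine exactly how hard. Repeated cross-sections are drawn from $n$ cohorts, and adoption dates obey Rosenbaum's sensitivity model with parameter $\Gamma$. Untreated outcomes may follow arbitrary paths in $[0,1]$, so parallel trends need not hold on any scale. The largest constant effect that hidden bias can imitate is $\{K(\sqrt\Gamma)+o(1)\}/\log n$, for an explicit function $K$. To imitate a fixed effect $\tau$, the bias must reach $\Gamma=n^{2\tau+o(1)}$, and this much suffices. With one common adoption date, a bounded $\Gamma$ suffices however many periods are observed. An explicit generalization of the differences-in-differences contrast attains the optimal rate and exponent. It also yields finite-sample intervals for a weighted average effect on a binary outcome, with no link function.

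## 1 Assessing the effects of policies that are adopted in different places at different times

Few policies arrive everywhere at once. Some American states allowed voters to register on election day in the 1970s, others followed decades later, and others never did. The dates were chosen by legislatures, so early and late adopters may differ in ways that are not recorded. The method of differences-in-differences (DID) removes such differences if they shift outcomes by a constant. It does not remove them if their influence changes over time.

### 1.1 Patterns of effects as protection against hidden bias

Keele, Small, Hsu and Fogarty (2019) extended the sensitivity analysis of Rosenbaum (1987, 2002) to DID with repeated cross-sections. Following Campbell (1969), they argued that some patterns of outcomes are more convincing than others. They also argued that additivity is a weak basis for inference, because it depends on the scale of the outcome. Their analysis covers two groups and two periods. They note that longer series can be collapsed to this form, and they leave open inference for average effects with binary outcomes.

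Their discussion raises a basic question. How much protection against hidden bias can a pattern supply when additivity is abandoned? The natural candidate is the staircase produced by staggered adoption, which extends the switching replications of Cook and Campbell (1979).

### 1.2 Motivating a sensitivity analysis for the whole pattern

Several methods relax parallel trends. Manski and Pepper (2018) and Rambachan and Roth (2023) restrict the size of its violations. Wang et al. (2026) bound omitted variable bias in a two-by-two comparison. Bach et al. (2026) treat staggered designs by averaging the ingredients of such bounds over cells, so their bound does not shrink merely because dates are added. Athey and Imbens (2022) take adoption dates to be random. In factor models, Armstrong, Weidner and Zeleneev (2022) and Alexopoulos (2026) choose weights to limit worst-case bias, and the latter observes that his correction depends on staggering. To our knowledge, none of this work determines how much a bias of size $\Gamma$ can explain.

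We use the fact that one population must account for every comparison at once. A hidden covariate can make one cohort's outcomes rise at the right moment. To do so for every cohort, it must predict adoption dates on every time scale.

Our tools have precedents elsewhere. The order $1/\log n$ and the use of Hilbert-matrix weights come from the study of triangular matrices (Kwapień and Pełczyński 1970). Srinivasan and Yehudayoff (2023) combined those weights with a Fourier representation due to Bennett (1977) to find the discrepancy of the greater-than matrix against bounded complex vectors. Their result would give our rate for fixed $\Gamma$, but neither the constant nor the exponent $2\tau$. Drucker (2013) and Qiao and Valiant (2019) average over time scales to predict arbitrary bounded sequences. We also use the distribution formula of Stein and Weiss (1959).

Section 2 gives the model. Section 3 states the main theorem, bounds the bias of a new contrast, and constructs hidden covariates that show the limits are sharp. Section 4 gives numerical values. Two lemmas are proved in the appendix.

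## 2 Differences-in-Differences with Staggered Adoption

### 2.1 Notation

There are $n\ge2$ periods $t=1,\dots,n$ and $n$ cohorts $g=1,\dots,n$. Cohort $g$ adopts the treatment after period $g$, so its treatment indicator is $Z_{gt}=1\{t>g\}$. Nobody is treated in period 1, and cohort $n$ is never treated. Each cohort is a fixed population from which a fresh sample is drawn in each period.

There are $I$ matched sets. Set $i$ contains one individual from each cell $(g,t)$, all with observed covariates $\mathbf x_i$. Their responses $R_{igt}$ are independent given the covariates, on which we condition throughout. When $n=2$, the sets are the matched quadruples of Keele et al. (2019). The treatment has no effect before adoption. In a treated cell, its average effect at $\mathbf x_i$ is $\tau_{igt}$. Every parameter of the model may depend on $i$, and we suppress that index until §3.4.

### 2.2 A Model of Additive and Non-Additive Bias

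Let $u$ be an unobserved covariate of any dimension, with distribution $P_g$ in cohort $g$. We assume

$$
E(R_{gt})=\alpha_t+\beta_g+m_{gt}+\tau_{gt}Z_{gt},\qquad m_{gt}=\int e_t(u)\,dP_g(u),\qquad 0\le e_t\le 1. \tag{1}
$$

The additive biases $\alpha_t$ and $\beta_g$ are unrestricted. The functions $e_t$ may change arbitrarily from one period to the next. If they range over intervals of length $\Delta$, all bias bounds are multiplied by $\Delta$.

For outcomes in $[0,1]$, model (1) places no restriction on the untreated responses. Take $u$ to be an individual's entire path of untreated responses, $e_t(u)$ its $t$th coordinate, and $\alpha_t=\beta_g=0$. The same holds for any transformation of any outcome into $[0,1]$.

Write $\bar P=n^{-1}\sum_gP_g$ and $a_g=dP_g/d\bar P$. We impose Rosenbaum's model on each pair of cohorts: two individuals' odds of belonging to $g$ rather than $h$ differ by at most a factor $\Gamma$. By Bayes' rule, this says

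$$
a_g(u)\,a_h(u')\le\Gamma\,a_h(u)\,a_g(u')\qquad\text{for all }g,h,u,u'. \tag{2}
$$

We also use a marginal model in the manner of Tan (2006),

$$
a_g(u)\le\lambda\,a_h(u)\qquad\text{for all }g,h,u. \tag{3}
$$

Integrating over $u'$ shows that (2) implies (3) with $\lambda=\Gamma$. Conversely, (3) with $\lambda=\sqrt\Gamma$ implies (2).

## 3 Sensitivity Analysis for Staggered DID

Say that hidden bias *imitates* an effect $\tau$ if $\alpha_t+\beta_g+m_{gt}=\tau Z_{gt}$ in every cell. The cell means then show perfectly parallel trends before adoption and a constant jump afterward, although the treatment does nothing. Under (2), define three quantities.

- $b_n(\Gamma)$ is the supremum of the effects that can be imitated.
- $W_n(\Gamma)$ is the supremum of $|\tau-\tau'|$ over constant effects $\tau,\tau'$ that are compatible with the same cell means.
- $\tilde\Gamma_n(\tau)=\inf\{\Gamma:b_n(\Gamma)\ge\tau\}$ is the bias needed to imitate $\tau$.

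For binary outcomes, $\tilde\Gamma_n(\tau)$ is the largest design sensitivity (Rosenbaum 2004) that any test can have; see Appendix A.3.

Let $Y=\log|C|$, where $C$ is standard Cauchy. For $\lambda\ge1$, let $K(\lambda)$ be the unique root of

$$
K=(\lambda-1)E(Y-K)_+=\frac{2(\lambda-1)}{\pi}\int_K^\infty\arctan(e^{-y})\,dy. \tag{4}
$$

Near $\lambda=1$ we have $K(\lambda)\approx0.583(\lambda-1)$. Also $e^K-1\le Ke^K\le\lambda-1$, so $K(\lambda)\le\log\lambda$.

**Theorem 1.** *As $n\to\infty$:*

*(i) for each fixed $\Gamma>1$,*
$$
b_n(\Gamma)\log n\to K(\sqrt\Gamma)\qquad\text{and}\qquad W_n(\Gamma)\log n\to2K(\sqrt\Gamma);
$$

*(ii) for each fixed $0<\tau<1$,*
$$
\tilde\Gamma_n(\tau)=n^{2\tau+o(1)}.
$$

*The biases that attain these limits can be realized with binary outcomes and no additive terms in (1).*

### 3.1 Bounds for a Harmonic Contrast

Let $f(x)=-\log|2\sin(\pi x/n)|$. This function is even, has period $n$, and integrates to zero over a period. Put

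$$
\ell_k=\int_{k-1/2}^{k+1/2}f(x)\,dx,\qquad L_n=\ell_0,\qquad w_{gt}=\frac{\ell_{t-g-1}-\ell_{t-g}}{nL_n}.
$$

Since $|\sin y|\le|y|$, we have $L_n\ge\log(en/\pi)$. We call $D=\sum_{g,t}w_{gt}R_{gt}$ the *harmonic contrast*, because $w_{gt}$ is nearly proportional to $1/(t-g)$ when $1\ll|t-g|\ll n$. For $n=2$ it is the usual DID contrast.

Every row and column of $w$ sums to zero, by telescoping and periodicity. Moreover,

$$
\sum_{g,t}w_{gt}Z_{gt}=\frac1{nL_n}\sum_{g=1}^n(\ell_0-\ell_{n-g})=1.
$$

So $D$ estimates a constant effect with bias $\langle w,m\rangle=\sum_{g,t}w_{gt}m_{gt}$. Let $J=n^{-1}\sum_g\int a_g\log a_g\,d\bar P$ be the mutual information between $u$ and a uniformly chosen cohort.

**Proposition 1.** *Let $n\ge2$.*

*(a) Under (3), $|\langle w,m\rangle|\le K(\lambda)/L_n$.*

*(b) For any $P_1,\dots,P_n$ and any $0<s<1$, $|\langle w,m\rangle|\le\{J-\log\cos(\pi s/2)\}/(sL_n)$.*

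*(c) Under (2), $|\langle w,m\rangle|\le\kappa(\Gamma)/L_n$, where*
$$
\kappa(\Gamma)=\min\Big\{K(\Gamma),\ \inf_{0<s<1}\frac{\frac12\log\Gamma-\log\cos(\pi s/2)}{s}\Big\}.
$$

In particular, the bias never exceeds $\log\Gamma/\log(en/\pi)$.

For the proof, write $\operatorname{av}$ for the average over $x\in[\frac12,n+\frac12)$, and let $X_t(x)=f(x-t+1)-f(x-t)$. The following form of the Stein–Weiss formula is proved in Appendix A.1.

**Lemma 1.** *If $X=\sum_te_tX_t$ with $0\le e_t\le1$, then $\operatorname{av}\phi(X)\le E\phi(Y)$ for every convex $\phi$. In particular, $\operatorname{av}X=0$, $\operatorname{av}X^2\le\pi^2/4$, and $\operatorname{av}e^{sX}\le1/\cos(\pi s/2)$ for $0<s<1$.*

*Proof of Proposition 1.* For each $u$, let $X=\sum_te_t(u)X_t$, and let $a(x)=a_g(u)$ on $[g-\frac12,g+\frac12)$. Then $\operatorname{av}a=1$. The integral of $X_t$ over that interval is $nL_nw_{gt}$, so

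$$
L_n\langle w,m\rangle=\int\operatorname{av}(aX)\,d\bar P(u). \tag{5}
$$

Replacing each $e_t$ by $1-e_t$ reverses the sign, so upper bounds suffice.

Let $K=K(\lambda)$. Any function $a$ with values in an interval $[c,\lambda c]$, $c\ge0$, satisfies

$$
a(X-K)\le c\{(\lambda-1)(X-K)_++X-K\}.
$$

By Lemma 1 and (4), the right side has nonpositive average. Hence

$$
\operatorname{av}(aX)\le K(\lambda)\operatorname{av}a. \tag{6}
$$

Together with (5), this proves (a).

For (b), Jensen's inequality gives $s\operatorname{av}(aX)\le\operatorname{av}(a\log a)+\log\operatorname{av}e^{sX}$. Apply Lemma 1 and integrate over $u$.

For (c), it remains to show that $J\le\frac12\log\Gamma$. Since $n^{-1}\sum_h\log a_h\le0$, we have $J\le n^{-2}\sum_{g,h}\mathrm{KL}(P_g\|P_h)$. Take logarithms in (2) and integrate with $u\sim P_g$ and $u'\sim P_h$. This gives $\mathrm{KL}(P_g\|P_h)+\mathrm{KL}(P_h\|P_g)\le\log\Gamma$, as required. ∎

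### 3.2 Hidden Biases That Imitate a Staggered Effect

We now give two constructions. The first is for a fixed amount of bias. Each individual's outcome follows a cycle of some length, and adoption is more likely near an upturn.

**Proposition 2.** *For each $\lambda>1$ there is a constant $c_\lambda$ such that, for all $n$ and all $|\tau|\le K(\lambda)/(\log n+c_\lambda)$, some model satisfying (3) has $m_{gt}=\frac12+\tau Z_{gt}$.*

*Proof.* Let $\mathcal M$ be the set of matrices $m-\frac12$ that arise under (3). It is symmetric about zero, by $e\mapsto1-e$. It is convex, because $u$ may include a label, independent of the cohort, that selects one of several models.

Say that a matrix has *cost at most $c$* if it lies in $c\mathcal M$. A convex set in finite dimensions contains the mean of any bounded random vector taking values in it. So costs are subadditive under sums and integrals. With $K=K(\lambda)$, we must show that $KZ$ has cost at most $\log n+c_\lambda$.

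*Step 1: sinusoids.* Let $\theta=(\lambda-1)/(\lambda+1)$, and let $u$ be an angle. Give cohort $g$ the density $1+\theta\cos(u+\omega g)$ relative to the uniform law, and set $e_t=\{1+\cos(u+\omega t+\varphi)\}/2$. Then (3) holds, and

$$
m_{gt}-\tfrac12=\tfrac\theta4\cos\{\omega(t-g)+\varphi\}. \tag{7}
$$

So every sinusoid in $t-g$ of unit amplitude, including the constant 1, has cost at most $4/\theta$.

*Step 2: square waves.* Let $v$ be a uniform angle. The function
$$
Y(v)=\log|\cot(v/2)|=2\sum_{j\text{ odd}}\frac{\cos jv}{j}
$$
has the law of $Y$; sums here run over positive $j$. Let $A(v)$ be proportional to $1+(\lambda-1)1\{Y(v)>K\}$, with mean 1, and put $A_j=E\{A(v)\cos jv\}$. By (4) and Parseval's identity,

$$
K=E(AY)=2\sum_{j\text{ odd}}A_j/j,
$$

and the series converges absolutely by the Cauchy–Schwarz inequality. As $A$ is even,

$$
\rho(y):=E\big[A(v)\big(1\{\sin(v+y)>0\}-\tfrac12\big)\big]=\frac2\pi\sum_{j\text{ odd}}\frac{A_j}{j}\sin jy .
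$$

The function $\rho$ is odd and periodic. It is Lipschitz because $A$ is bounded. The integrals $\int_0^T y^{-1}\sin(jy)\,dy$ are uniformly bounded and tend to $\pi/2$. Dominated convergence therefore gives $\int_0^\infty\rho(y)\,dy/y=K/2$. Writing $k=t-g-\frac12$, we obtain

$$
K\,(Z_{gt}-\tfrac12)=\int_0^\infty\rho(\omega k)\,\frac{d\omega}{\omega}. \tag{8}
$$

For each $\omega$, the matrix $\rho(\omega k)$ lies in $\mathcal M$. To see this, give cohort $g$ the density $A(u+\omega g)$ and set $e_t=1[\sin\{u+\omega(t-\frac12)\}>0]$. So the range $1/n\le\omega\le1$ in (8) has cost at most $\log n$.

*Step 3: the remaining frequencies.* The range $\omega>1$ contributes $\operatorname{sign}(k)\int_{|k|}^\infty\rho(y)\,dy/y$. This does not depend on $n$. It is $O(1/|k|)$, because $\rho$ has a bounded antiderivative. As a sequence indexed by $t-g\in\mathbb Z$, it is thus the sequence of Fourier coefficients of a function in $L^2\subset L^1$. Taking real parts expresses it as an integral of sinusoids with finite total amplitude. By Step 1, its cost is bounded in $n$.

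The range $\omega<1/n$ contributes $\Psi(k/n)$, where $\Psi(x)=\int_0^x\rho(y)\,dy/y$ and $|k/n|<1$. The function $\Psi$ is Lipschitz on $[-1,1]$, so it has a periodic Lipschitz extension. That extension has an absolutely convergent Fourier series. By Step 1, this cost is also bounded in $n$.

Adding the constant matrix $K/2$ to (8) completes the proof. ∎

The second construction is for a fixed effect. The hidden covariate reveals some digits of the adoption date. It borrows the hashing of prefixes from communication protocols for comparing integers (Nisan 1993), together with randomized response (Warner 1965).

**Proposition 3.** *Fix integers $1\le j\le d$ and $0<\tau<j/d$. For every $n$, some model satisfying (3) with $\lambda=O(n^{j/d})$ has $m_{gt}=\frac12+\tau(Z_{gt}-\frac12)$.*

*Proof.* Let $B=\lceil(2n)^{1/d}\rceil$. Write $y=2g-1$ and $z=2t-2$ with $d$ digits in base $B$, most significant first. These numbers are never equal, and $z>y$ exactly when $Z_{gt}=1$.

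Independently of the cohort, draw a uniform $j$-element subset $S$ of the digit positions. Also draw an independent fair sign $\sigma(p)$ for each digit string $p$ of length less than $d$. The *message* of cohort $g$ is

$$
\big(y_l,\ \sigma(y_1\cdots y_{l-1})\big)_{l\in S},
$$

which takes one of $N=(2B)^j$ values. The *report* equals the message with probability $q=\tau d/j<1$, and is otherwise an independent uniform draw from the $N$ values. Let $u$ consist of $S$, $\sigma$ and the report. Then (3) holds with $\lambda=1+qN/(1-q)=O(n^{j/d})$.

Given the report $(v_l,s_l)_{l\in S}$, let $l$ be the first position in $S$ with $z_l\ne v_l$, and define

$$
2e_t(u)-1=s_l\,\sigma(z_1\cdots z_{l-1})\operatorname{sign}(z_l-v_l).
$$

If there is no such position, set $e_t(u)=\frac12$.

When the report is the uniform draw, $2e_t-1$ has mean zero because $s_l$ is fair. Otherwise the report is the message. Let $l^*$ be the first position at which $y$ and $z$ differ.

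- If $l^*\in S$, then $l=l^*$ and the two prefixes agree. Hence $2e_t-1=\operatorname{sign}(z-y)$.
- If $l^*\notin S$, then either $l$ does not exist, or $l>l^*$ and the prefixes differ. Since $l$ does not depend on $\sigma$, the mean is zero in both cases.

Finally, $l^*\in S$ has probability $j/d$. So $2m_{gt}-1=(qj/d)\operatorname{sign}(z-y)=\tau(2Z_{gt}-1)$. ∎

### 3.3 Combining the Bounds: Proof of Theorem 1

*Part (ii).* An imitated effect equals $\langle w,m\rangle$. So if $b_n(\Gamma)\ge\tau$, Proposition 1(c) gives

$$
\log\Gamma\ge2s\tau L_n+2\log\cos(\pi s/2)\qquad\text{for every }0<s<1.
$$

Hence $\liminf\log\tilde\Gamma_n(\tau)/\log n\ge2\tau$. Proposition 3, with $\Gamma=\lambda^2$, bounds the limit superior by $2j/d$ for every rational $j/d$ in $(\tau,1]$. This proves (ii).

*Part (i), lower bounds.* Proposition 2 with $\lambda=\sqrt\Gamma$ gives the bound for $b_n$. It also shows that cell means all equal to $\frac12$ are compatible with both effects $\pm\tau$, using $m=\frac12\mp\tau Z$. This gives the bound for $W_n$. In both constructions, binary untreated responses are obtained by drawing from the Bernoulli law with mean $e_t(u)$.

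*Part (i), upper bounds.* Proposition 1(a) gives only the constant $K(\Gamma)$. To reach $K(\sqrt\Gamma)$, we show that every model satisfying (2) nearly satisfies (3) at $\sqrt\Gamma$ on a fixed fraction of the cohorts. The next lemma is proved in Appendix A.2.

**Lemma 2.** *For each $\Gamma$ and $\eta>0$ there is an integer $k$, not depending on $n$, with the following property. Under (2), the cohorts can be split into at most $2^k$ classes, with functions $0\le c_g(u)\le\Gamma$ that depend on $g$ only through its class, such that*
$$
a_g\le\sqrt\Gamma\,c_g\qquad\text{and}\qquad\frac1n\sum_g\int(c_g-a_g)_+\,d\bar P\le\eta .
$$

Suppose two constant effects that differ by $\delta>0$ give the same cell means. Then two models satisfying (2) have $m-m'=\delta Z$, up to additive terms. Apply Lemma 2 to each model and intersect the partitions. This gives at most $4^k$ classes.

Call $\int(c_g-a_g)_+\,d\bar P$, summed over the two models, the deficit of cohort $g$. The mean deficit is at most $2\eta$. By Markov's inequality, the classes with mean deficit at most $4\eta$ contain at least half of the cohorts. One such class $S$ therefore has size $r\ge n/(2\cdot4^k)$.

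Keep only the cohorts in $S$ and the periods whose indices lie in $S$. What remains of $Z$ is the staircase of size $r$. Applying the harmonic contrast of size $r$ gives, as in (5),

$$
\delta L_r=\int\operatorname{av}(aX)\,d\bar P-\int\operatorname{av}(a'X')\,d\bar P'. \tag{9}
$$

Here the step functions $a$ and $a'$ are built from the original densities of the cohorts in $S$.

Let $c(u)$ be the common value of $c_g(u)$ on $S$, and put $\xi=(c-a)_+\le\Gamma$. Then $a+\xi$ takes values in $[c,\sqrt\Gamma c]$. By (6), the Cauchy–Schwarz inequality and Lemma 1,

$$
\operatorname{av}(aX)\le K(\sqrt\Gamma)\operatorname{av}(a+\xi)+\frac\pi2(\Gamma\operatorname{av}\xi)^{1/2}.
$$

We have $\int\operatorname{av}a\,d\bar P=1$ and $\int\operatorname{av}\xi\,d\bar P\le4\eta$. By Jensen's inequality, the first integral in (9) is at most

$$
K_\eta=(1+4\eta)K(\sqrt\Gamma)+\pi\sqrt{\Gamma\eta}.
$$

The same argument with $1-e'_t$ shows that the second integral is at least $-K_\eta$. So $\delta\le2K_\eta/L_r$, where $L_r\ge\log n-O(1)$. Letting $n\to\infty$ and then $\eta\to0$ gives the upper bound for $W_n$. For $b_n$, take $e'_t\equiv0$, so that the second integral vanishes. ∎

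### 3.4 Heterogeneous Effects and Binary Outcomes

When effects vary, negative weights on treated cells make a contrast hard to interpret (de Chaisemartin and D'Haultfœuille 2020). The harmonic contrast has such weights at long horizons, but they can be removed cheaply.

For each treated cell with $w_{gt}<0$, add to $D$ the term $|w_{gt}|(R_{gt}-R_{g1}-R_{nt}+R_{n1})$. Only the first of these four cells is treated. Then rescale so that the weights on treated cells sum to one, and call the result $w^+$. The estimand

$$
\bar\tau=\frac1I\sum_i\sum_{t>g}w^+_{gt}\tau_{igt}
$$

is an average of effects with known nonnegative weights. From here on, let $\theta=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$.

**Corollary 1.** *Suppose the responses lie in $[0,1]$, and each matched set satisfies (1) and (2). With probability at least $1-\varepsilon$,*
$$
\Big|\frac1I\sum_{i,g,t}w^+_{gt}R_{igt}-\bar\tau\Big|\le\frac{\kappa(\Gamma)+\theta\log2}{L_n}+\Big\{\frac{\log(2/\varepsilon)}{2I}\sum_{g,t}(w^+_{gt})^2\Big\}^{1/2}.
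$$

*Proof.* The function $f$ decreases with distance from $n\mathbb Z$ and is at least $-\log2$. So $\ell_k$ is nonincreasing for $0\le k\le n/2$, and $\ell_k=\ell_{n-k}\ge-\log2$. The negative weights on the treated cells of row $g$ therefore have total size $(\ell_g-\min_k\ell_k)/(nL_n)$ if $g<n/2$, and zero otherwise. Summing over rows gives at most

$$
\frac1{2nL_n}\sum_{g=0}^{n-1}(\ell_g+\log2)=\frac{\log2}{2L_n}.
$$

By (2), the probabilities of any event under $P_g$ and $P_n$ have odds ratio at most $\Gamma$, so they differ by at most $\theta$. Since $|e_t-e_1|\le1$, each added quadruple has bias at most $2\theta$ per unit of weight. Rescaling divides by a number that is at least one. Proposition 1(c) now gives the first term of the bound, and Hoeffding's inequality gives the second. ∎

The corollary covers binary outcomes with arbitrary heterogeneity of effects, and the hidden bias may differ in every matched set. If every $\tau_{igt}\ge\tau$, the resulting test of $\bar\tau=0$ has design sensitivity at least $n^{2\tau-o(1)}$. By Theorem 1(ii), no test can guarantee a larger exponent. Our estimand is a weighted population average, so the corollary does not settle the question of Keele et al. (2019) about the sample average effect in their logit model.

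### 3.5 Remarks on Interpreting the Bounds

*A Cornfield condition.* Cornfield et al. (1959) asked how strongly a confounder must be tied to treatment in order to explain an association. By Proposition 1(b), imitating a risk difference $\tau$ requires $J\ge\{\tau-o(1)\}\log n$. Since (3) implies $J\le\log\lambda$, Proposition 3 shows that this is sharp. A uniformly chosen adoption date has entropy $\log n$. So the confounder must carry a fraction $\tau$ of all the information in the adoption date.

*Extra periods alone do not help.* Suppose there is one treated group and one control group. Let $u$ be binary, with mean $(1+\theta)/2$ in the treated group and $(1-\theta)/2$ in the control group. Set $e_t=1-u$ before adoption and $e_t=u$ afterward. This imitates an effect of $2\theta$, however long the series.

*The weights matter.* Two-way fixed effects regression uses weights proportional to $Z_{gt}-\frac12-(t-g-\frac12)/n$. Against the bias $\frac\theta4\sin\{2\pi(t-g-\frac12)/n\}$ supplied by (7), its error tends to

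$$
3\theta\int_0^1(\tfrac12-x)\sin(2\pi x)\,dx=\frac{3\theta}{2\pi}>0 .
$$

*The estimand matters.* In (7), take $\varphi=-\omega k$ and average over $\omega\in[0,2\pi]$. This gives a bias of $\theta/4$ when $t-g=k$, and zero elsewhere. If effects may vary freely with time since adoption, the effect at any single horizon thus remains sensitive for every $n$.

## 4 Numerical Illustration

The table compares the effect that can be imitated with one common adoption date to the bound $K(\Gamma)/\log(en/\pi)$ for the harmonic contrast. Additive biases are unrestricted in both designs. For binary outcomes, the entries in the last three columns are risk differences.

| $\Gamma$ | $K(\sqrt\Gamma)$ | $K(\Gamma)$ | One date, $2\theta$ | Bound, $n=10$ | Bound, $n=50$ |
|---|---|---|---|---|---|
| 2 | 0.202 | 0.406 | 0.343 | 0.188 | 0.108 |
| 4 | 0.406 | 0.822 | 0.667 | 0.381 | 0.218 |
| 9 | 0.648 | 1.333 | 1.000 | 0.618 | 0.354 |

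The gain is appreciable at realistic values of $n$, but it accrues slowly, and small effects remain sensitive.

Under the marginal model (3), Propositions 1(a) and 2 show that the harmonic contrast attains the optimal constant. Under Rosenbaum's model, we have shown that it attains the optimal rate and exponent. We do not claim that it attains the constant $K(\sqrt\Gamma)$. Appendix A.3 gives a less convenient test that does.

## 5 Discussion

Staggered adoption protects against hidden bias in a way that does not depend on additivity or on the scale of the outcome. For every finite $\Gamma$, the set of constant effects compatible with the data shrinks to a point as the number of adoption dates grows. Theorem 1 gives the exact worst-case speed, and the exact exponent of the bias needed to explain a given effect.

Two qualifications are important. First, $\Gamma$ bounds the association between the adoption date and the *whole history* of the hidden covariate, in cohorts of stable composition. This is stronger than the period-by-period bound of Keele et al. (2019), and it can be demanding when each cohort has its own shock in every period. Some link across periods is necessary. If the law of $u$ could be chosen afresh in each period, a binary $u$ with mean $\frac12+\theta(Z_{gt}-\frac12)$ would imitate an effect $\theta$ for every $n$.

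Second, the bias bounds also hold when the same individuals are followed over time, but the statements that no test can do better concern repeated cross-sections. Individual histories may reveal a bias that cell means cannot.

## Appendix

### A.1 Proof of Lemma 1

The map $e\mapsto\operatorname{av}\phi(\sum_te_tX_t)$ is convex, so it suffices to treat $e\in\{0,1\}^n$. If $e$ is constant, then $X=0$, and the claim follows from Jensen's inequality because $EY=0$.

Otherwise, let $\zeta=\exp(2\pi\mathrm i/n)$ and define

$$
F_t(z)=\exp(-\pi\mathrm i/n)\,\frac{\zeta^t-z}{\zeta^{t-1}-z},\qquad F=\prod_{t:\,e_t=1}F_t .
$$

At $z=\exp(2\pi\mathrm ix/n)$,

$$
F_t(z)=\frac{\sin\{\pi(t-x)/n\}}{\sin\{\pi(t-1-x)/n\}} .
$$

This value is real and has modulus $\exp X_t(x)$. It is negative exactly when $x\in(t-1,t)$ modulo $n$. Since $F_t(0)=\exp(\pi\mathrm i/n)$, the Möbius map $F_t$ sends the unit disc onto the upper half-plane.

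The function $\sum_{t:e_t=1}\arg F_t$ is bounded and harmonic, and its boundary values are $0$ and $\pi$. So $F$ also maps the disc into the upper half-plane. Its boundary values are real, with $\log|F|=X$. Also $F(0)=\exp(\mathrm i\varphi)$, where $\varphi=\pi\sum_te_t/n\in(0,\pi)$.

For $\omega>0$, the function $\exp(\mathrm i\omega F)$ is bounded and analytic. The mean value property gives

$$
\operatorname{av}\exp(\mathrm i\omega F)=\exp(\mathrm i\omega\cos\varphi-\omega\sin\varphi).
$$

So the boundary value of $F$ at a uniform point is Cauchy, with location $\cos\varphi$ and scale $\sin\varphi$. This law is invariant under $F\mapsto1/F$, so $X$ is symmetric. For $y>0$,

$$
\Pr(X>y)=\frac1\pi\arctan\frac{\sin\varphi}{\sinh y}\le\frac1\pi\arctan\frac1{\sinh y}=\Pr(Y>y).
$$

Thus $|X|$ is stochastically no larger than $|Y|$. Both variables are symmetric, and $\phi(y)+\phi(-y)$ is nondecreasing for $y\ge0$. Hence $\operatorname{av}\phi(X)\le E\phi(Y)$. The particular cases follow from $EY=0$, $EY^2=\pi^2/4$ and $E|C|^s=1/\cos(\pi s/2)$. ∎

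### A.2 Proof of Lemma 2

Write $g\to h$ if $a_g(u)\le\sqrt\Gamma a_h(u)$ for every $u$. For any $g$ and $h$, either $g\to h$ or $h\to g$, since witnesses $u$ and $u'$ to both failures would violate (2). Also $a_g\le\Gamma$, by averaging $a_g\le\Gamma a_h$ over $h$.

Draw $k$ reference cohorts $h_1,\dots,h_k$ independently and uniformly. Classify each $g$ by the set $\{j:g\to h_j\}$. Let $c_g(u)$ be the minimum of $\Gamma$ and the values $a_{h_j}(u)$ for $j$ in this set. Then $c_g$ depends only on the class of $g$, and $a_g\le\sqrt\Gamma c_g$.

Fix $u$, an integer $N$, and $0<p<1$. Divide $[0,\Gamma]$ into $N$ bins of equal length, and place each cohort in the bin containing $a_g(u)$. Let $d_g$ be the number of cohorts $h$ in the same bin as $g$ for which $g\to h$.

Among any $r$ cohorts in one bin, some cohort has $d_g\ge r/2$, because every pair carries an arrow and $g\to g$. So each bin holds at most $2pn$ cohorts with $d_g\le pn$.

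For any other cohort $g$, some reference cohort is among those counted by $d_g$ with probability at least $1-(1-p)^k$. In that event, $c_g(u)\le a_g(u)+\Gamma/N$. Averaging over the reference cohorts gives

$$
E\,\frac1n\sum_g\{c_g(u)-a_g(u)\}_+\le\Gamma\Big\{\frac1N+2pN+(1-p)^k\Big\}.
$$

Choose $N$, then $p$, then $k$, so that the right side is at most $\eta$. These choices depend only on $\Gamma$ and $\eta$. After integrating over $u$, some choice of reference cohorts meets the required bound. ∎

### A.3 Why is $\tilde\Gamma_n(\tau)$ the optimal design sensitivity?

Fix $n$. Suppose the outcomes are binary, all sets share one value of $\mathbf x$ and hence one model, and $I\to\infty$. In the favorable situation, the cell means are additive terms plus $\tau Z$.

Let $\mathcal N_\Gamma$ be the set of matrices $\alpha_t+\beta_g+m_{gt}$ allowed by (2). We first show that it is closed. Replace $u$ by a vector in $\{0,1\}^n$ whose coordinates are drawn independently with means $e_t(u)$, and let the new $e_t$ be its $t$th coordinate. This preserves $m$, and it preserves (2) by integration over $u$ and $u'$. So the possible $m$ form a continuous image of a compact set. Adding the subspace of additive matrices gives a closed set. Since the $e_t$ may be scaled down, the nonnegative effects that can be imitated form the interval $[0,b_n(\Gamma)]$.

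If $\Gamma>\tilde\Gamma_n(\tau)$, the true cell means lie in $\mathcal N_\Gamma$. Independent binary responses are determined in law by their means, so the data have a null distribution. No valid test then has power above its level.

If $\Gamma<\tilde\Gamma_n(\tau)$, the true means lie at positive distance from $\mathcal N_\Gamma$. Form simultaneous Hoeffding intervals for the $n^2$ means, and reject when the resulting box misses $\mathcal N_\Gamma$. This test is valid, and its power tends to one.
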